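# Nonnegative Quadratic Mappings and the Elimination of Uncertain Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust linear matrix inequality has to hold for all values of $k$ uncertain parameters. It is *adjustable* if some variables may be chosen after the parameters are known, and *static* otherwise. We study the least $k$ for which a given cone is the projection of such a constraint, allowing matrices of any finite order and any semialgebraic dependence on the parameters. The case $k=0$ is ordinary semidefinite representability.

For the nonnegative bi-quadratic forms on $\mathbb R^n\times\mathbb R^m$ with $n,m\ge3$, the static and adjustable numbers are $\min(n,m)-1$ and $\min(n,m)-2$. For $m\times m$ quadratic matrix inequalities over the unit sphere of $\mathbb R^n$, with $m\ge2$ and $n\ge3$, they are $n-1$ and $\min(n-2,m-1)$. Over the unit ball they are larger by at most one. Hence both hierarchies are infinite, and no bounded number of static parameters can replace one adjustable parameter. We also determine the static number for affine uncertainty in any compact semialgebraic set whose extreme points have dimension $r\ge2$, for matrices of order at least $4r+1$. Finally, the quadratic functions that are nonnegative on a product of two balls of dimension $n\ge3$ need at least $n-2$ parameters even in the adjustable case, although membership is decidable in polynomial time.

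**Keywords:** Linear Matrix Inequalities, Adjustable Robust Optimization, Bi-Quadratic Forms, Sums of Squares.

**AMS subject classification:** 90C22, 90C17, 14P10.

## 1 Introduction

Let $D\subseteq\mathbb R^n$ be a domain, and order the symmetric matrices by the positive semidefinite cone. The quadratic mappings that are nonnegative over $D$ form a closed convex cone. Membership in this cone is a robust constraint, with one matrix inequality for each value of the uncertain parameter $x\in D$. A basic aim of robust optimization is to eliminate this parameter, so that only finitely many Linear Matrix Inequalities (LMIs) remain.

Luo, Sturm and Zhang [14], building on [19], achieved this for several kinds of Quadratic Matrix Inequalities (QMIs). These include QMIs in one variable, unconstrained $2\times2$ QMIs, and $2\times2$ QMIs without linear terms over a ball. They asked whether linear terms can be allowed in the last case.

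Scheiderer [18] later showed that elimination is not always possible. Further cones without an LMI representation were found in [5, 10, 15, 16], and Averkov [1] separated representable cones by the block size they need. The obstruction of Bodirsky, Kummer and Thom [5] also permits universal quantifiers, but only over variables that enter the LMIs linearly. It does not cover uncertain parameters that multiply the data.

In this paper we ask how many uncertain parameters must remain. We allow arbitrary auxiliary variables, and the new parameters may be unrelated to the old ones. We also allow *adjustable* variables in the sense of [2], such as an S-lemma multiplier that depends on the parameters. Our main results are the following.

| Cone | Static | Adjustable |
|---|---|---|
| Nonnegative bi-quadratic forms, $n,m\ge3$ | $\min(n,m)-1$ | $\min(n,m)-2$ |
| $m\times m$ QMIs over the sphere in $\mathbb R^n$, $n\ge3$, $m\ge2$ | $n-1$ | $\min(n-2,m-1)$ |
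| $2\times2$ QMIs over the ball in $\mathbb R^n$, $n\ge3$ | $n-1$ or $n$ | $1$ |
| Affine LMIs of order $m\ge4r+1$ over a compact semialgebraic set with extreme points of dimension $r\ge2$ | $r$ | $r-1$ or $r$ |
| Nonnegative quadratics on a product of two balls in $\mathbb R^n$, $n\ge3$ | at least $n-1$ | between $n-2$ and $n$ |

The third line concerns the cone in the question of [14]. For $n\ge3$ it has no LMI representation, and a static reformulation can remove at most one of its $n$ parameters. Yet one parameter suffices once a single scalar is adjustable. This is in contrast with linear programming under fixed recourse, where adjustable variables can always be eliminated [20].

All lower bounds come from one structure theorem. After magnification at a suitable point, a representation with $k$ parameters becomes a sum-of-squares decomposition along finitely many families of parallel subspaces of codimension at most $k$. For $k=0$ this is essentially the local obstruction of Scheiderer [18], in the form given by Fawzi [10]. The use of duality follows [11].

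Section 2 introduces robust representations and gives the upper bounds. Section 3 proves the structure theorem. Section 4 applies it to QMIs, and Section 5 to robust semidefinite and quadratic programming.

We write $\mathcal S^m$ for the symmetric $m\times m$ matrices, $\mathcal S^m_+$ for the positive semidefinite cone, and $A\bullet B$ for the trace inner product. The unit ball and unit sphere of $\mathbb R^n$ are $B^n$ and $\partial B^n$. The dual of a cone $K$ is $K^*$. As in [14], $\mathcal{FC}_+(D,\mathbb R^m)$ is the cone of mappings $\mathbb R^n\to\mathcal S^m$ of degree at most two that are positive semidefinite on $D$, and $\mathcal{FC}_+(D)$ is the case $m=1$. The cone of nonnegative bi-quadratic forms is $\mathcal C_+(\mathbb R^n,\mathbb R^m)=\mathcal{FC}_+(\mathbb R^{n-1},\mathbb R^m)$.

## 2 Cones with Robust Representations

Let $K$ be a closed convex cone. An *adjustable representation of $K$ with $k$ parameters* is a description
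$$K=\{f\mid \exists w\ \ \forall t\in T\ \ \exists\lambda:\ \mathcal M_t(f,w,\lambda)\succeq0\}. \tag{1}$$
Here $T$ is a nonempty semialgebraic set of dimension at most $k$. The symmetric matrix $\mathcal M_t$ is affine in the finite-dimensional variables $(f,w,\lambda)$, and its coefficients are semialgebraic functions of $t$. The representation is *static* if $\lambda$ is absent. We assume no continuity, compactness or strict feasibility.

Let $\operatorname{adj}K\le\operatorname{stat}K$ denote the least possible values of $k$. Each is zero exactly when $K$ has an LMI representation. Finitely many constraints of the form (1) can be merged by taking the disjoint union of their parameter sets. Hence representability with $k$ parameters is preserved by finite products, linear sections and linear images.

We freely use the following facts from semialgebraic geometry [4]. A semialgebraic family of nonempty sets has a semialgebraic selection. Semialgebraic sets have finite stratifications into analytic manifolds. A semialgebraic map on such a manifold is analytic on a dense open subset. Dimension does not increase under closures or semialgebraic maps.

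We also need two classical results.

**Proposition 2.1** (see [9]). *A symmetric matrix polynomial in one real variable that is positive semidefinite everywhere equals $R^TR$ for some real matrix polynomial $R$. For fixed order and degree, such matrix polynomials therefore form an LMI representable cone.*

**Proposition 2.2** (S-lemma; see [14, 19]). *A quadratic function $f$ is nonnegative on $\partial B^n$ if and only if $f+\lambda(\|x\|^2-1)$ is nonnegative on $\mathbb R^n$ for some $\lambda\in\mathbb R$. The same holds for $B^n$ with $\lambda\ge0$.*

**Lemma 2.3.** *For semialgebraic $D$ we have $\operatorname{stat}\mathcal{FC}_+(D,\mathbb R^m)\le\dim D$. Moreover, for $n,m\ge2$:*

1. $\operatorname{stat}\mathcal C_+(\mathbb R^n,\mathbb R^m)\le\min(n,m)-1$ *and* $\operatorname{adj}\mathcal C_+(\mathbb R^n,\mathbb R^m)\le\min(n,m)-2$;
2. $\operatorname{adj}\mathcal{FC}_+(\partial B^n,\mathbb R^m)\le\min(n-2,m-1)$;
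3. $\operatorname{adj}\mathcal{FC}_+(B^n,\mathbb R^m)\le\min(n-1,m-1)$;
4. $\operatorname{adj}\mathcal{FC}_+(B^n\times B^n)\le n$.

**Proof.** The static bounds follow from the definitions and the symmetry between the two arguments of a bi-quadratic form.

Let $t$ range over the unit vectors orthogonal to $e_1$, a set of dimension $n-2$. The planes $\operatorname{span}\{e_1,t\}$ cover $\mathbb R^n$. Nonnegativity of a bi-quadratic form with $x$ in such a plane is LMI representable by Proposition 2.1. So is a QMI on the unit circle of the plane, after rational parametrization. This gives the bounds $n-2$, and by symmetry the bound $m-2$ in (1).

The bound $m-1$ in (2) follows by applying Proposition 2.2 to $y^Tf(x)y$ for each unit vector $y$. Part (3) follows from (2), because $B^n$ is a projection of $\partial B^{n+1}$. For (4), take the point in the first ball as the parameter and apply Proposition 2.2 to the second ball. **Q.E.D.**

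## 3 The Local Structure of Robust Representations

We first bring (1) into a form in which duality is exact. The proof combines facial reduction [6] with a rescaling in the spirit of [7].

**Lemma 3.1.** *Suppose that $K$ has an adjustable representation with $k$ parameters. Then $K=\pi(Z)$ for a linear map $\pi$ and a closed convex cone $Z$ in a finite-dimensional space $E$. Moreover, there is a semialgebraic set $T$ of dimension at most $k$ whose elements are pairs $t=(\mathcal A_t,\mathcal L_t)$, with $\mathcal A_t:E\to\mathcal S^\ell$ linear, $\mathcal L_t\subseteq\mathcal S^\ell$ a subspace, and $\ell$ bounded, such that:*

*(i) for all $z\in Z$ and $t\in T$, the set $\mathcal A_t(z)+\mathcal L_t$ contains a positive semidefinite matrix;*

*(ii) every element of $Z^*$ is a sum of $\dim E$ functionals $z\mapsto\mathcal A_t(z)\bullet Y$ with $t\in T$, $Y\succeq0$ and $Y\perp\mathcal L_t$.*

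*If the representation is static, then we can take $\mathcal L_t=0$ for all $t$.*

**Proof.** Multiply the constant term in (1) by a new variable $\tau$, and append the diagonal entry $\tau$. With $z=(f,w,\tau)$, the constraint for $t$ says that $\mathcal A_t(z)+\mathcal L_t$ contains a positive semidefinite matrix, where $\mathcal L_t$ is spanned by the coefficients of $\lambda$.

Let $Z$ be the closure of the cone of points satisfying all constraints, and let $\pi(z)=f$. Feasible points with $\tau>0$ are dense in $Z$, and $K$ is closed, so $\pi(Z)=K$. Put $E=\operatorname{span}Z$ and fix an interior point $z_0$ of $Z$ in $E$. Let $Z_t\subseteq E$ be the feasible set for a single $t$. All $Z_t$ contain $z_0$ in their interior, so $Z=\bigcap_t\operatorname{cl}Z_t$.

We modify each pair in three steps, none of which changes $\operatorname{cl}Z_t$.

First, let $R$ be the range of a positive semidefinite matrix of maximal rank in $\mathcal A_t(E)+\mathcal L_t$. Every positive semidefinite matrix in this space has its range in $R$. Choose a basis of $E$ inside $Z_t$, and change $\mathcal A_t$ modulo $\mathcal L_t$ so that it is positive semidefinite on this basis. Keep only the matrices of $\mathcal L_t$ with range in $R$, and restrict everything to $R$. Some point is now strictly feasible, and hence so is the interior point $z_0$.

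Second, if $\mathcal L_t$ contains a nonzero $B\succeq0$, compress all matrices to $\ker B$. This preserves the set of strictly feasible points, since a large multiple of $B$ may be added. Repeat until no such $B$ remains. The order stays positive, because $\tau\ge0$ on $\operatorname{cl}Z_t$.

Third, the set $(\mathcal A_t(z_0)+\mathcal L_t)\cap\mathcal S_+^\ell$ is now compact. Let $S\succ0$ maximize the determinant on it. Then $S^{-1}\perp\mathcal L_t$. Apply the congruence by $S^{-1/2}$, and replace $\mathcal A_t$ by its orthogonal projection onto $\mathcal L_t^\perp$. We arrive at
$$\mathcal A_t(z_0)=I,\qquad \mathcal A_t(E)\perp\mathcal L_t. \tag{2}$$

By (2), every positive semidefinite $X\in\mathcal A_t(z)+\mathcal L_t$ satisfies
$$\|\mathcal A_t(z)\|_F\le\|X\|_F\le\operatorname{tr}X=\operatorname{tr}\mathcal A_t(z). \tag{3}$$
Thus the new $Z_t$ is closed. If $z_0\pm h\in Z$, then $\operatorname{tr}\mathcal A_t(z_0+h)\le2\ell$. Hence the maps $\mathcal A_t$ are uniformly bounded.

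Select the modified pairs semialgebraically in $t$, encoding subspaces by their orthogonal projectors. Let $T$ now be the closure of the set of these pairs. It is compact and has dimension at most $k$. Relation (2) passes to limits, and so does (i), by (3).

Consider the functionals in (ii) with $\operatorname{tr}Y=1$. They form a compact set, are nonnegative on $Z$, and equal $1$ at $z_0$. The convex cone they generate is therefore closed. If $z\notin Z$, then $\mathcal A_t(z)$ lies outside the closed cone $\mathcal S^\ell_++\mathcal L_t$ for some $t$, so one of these functionals is negative at $z$. Hence they generate $Z^*$, and (ii) follows from Carathéodory's theorem. **Q.E.D.**

**Lemma 3.2.** *Let $H$ be a finite-dimensional space of analytic germs at $0\in\mathbb R^N$. Let $h_\epsilon\in H$ be such that the functions $h_\epsilon(\epsilon\xi)$ are uniformly bounded on the unit ball along a sequence $\epsilon\downarrow0$. Then a subsequence converges locally uniformly on $\mathbb R^N$ to a polynomial whose degree is bounded in terms of $H$.*

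**Proof.** Choose a basis $b_i$ of $H$ adapted to the filtration by order of vanishing, and let $d_i$ be the order of $b_i$. The functions $\epsilon^{-d_i}b_i(\epsilon\xi)$ converge locally uniformly to linearly independent forms. The coefficients of $h_\epsilon(\epsilon\xi)$ with respect to these functions are therefore bounded. Take a subsequence along which they converge. **Q.E.D.**

Let $M$ be a semialgebraic analytic manifold of dimension $N$. Suppose that each $x\in M$ is assigned, semialgebraically, a functional in $K^*$. We write its value at $f$ as $f(x)$, so that the elements of $K$ become nonnegative functions on $M$.

Take an analytic chart $\xi$ centered at $x_0\in M$. We call a polynomial $p$ *tangent to $K$ at $x_0$* if there are $f_\epsilon\in K$ such that
$$f_\epsilon(\epsilon\xi)\to p(\xi)\quad\text{locally uniformly on }\mathbb R^N\text{ as }\epsilon\downarrow0.$$
A change of chart changes $p$ only through its derivative at $x_0$. Thus $p$ is a polynomial on the tangent space.

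For a subspace $L\subseteq\mathbb R^N$ we define two cones of polynomials.

- $\Sigma_a(L)$ consists of the polynomials whose restriction to every translate of $L$ is a sum of squares of polynomials.
- $\Sigma_s(L)$ consists of the polynomials $v^TGv$, where $v$ is a polynomial vector and $G$ is a polynomial matrix that is positive semidefinite everywhere and constant along $L$.

By Proposition 2.1,
$$\Sigma_s(L)\subseteq\Sigma_a(L^+)\quad\text{if }L\subseteq L^+\text{ and }\dim L^+\le\dim L+1. \tag{4}$$

**Theorem 3.3.** *If $\operatorname{adj}K\le k$, then there are a point $x_0\in M$ and subspaces $L_1,\dots,L_J$ of the tangent space, each of codimension at most $k$, such that every polynomial $p$ tangent to $K$ at $x_0$ can be written as*
$$p=p_1+\dots+p_J,\qquad p_j\in\Sigma_a(L_j). \tag{5}$$
*If $\operatorname{stat}K\le k$, then the same holds with $\Sigma_s(L_j)$. All degrees, including those of $v$ and $G$, are bounded independently of $p$.*

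**Proof.** Apply Lemma 3.1(ii) to the functionals $z\mapsto(\pi z)(x)$, and select the decompositions semialgebraically:
$$(\pi z)(x)=\sum_{j=1}^J\mathcal A_{t_j(x)}(z)\bullet Y_j(x),\qquad Y_j(x)\succeq0,\quad Y_j(x)\perp\mathcal L_{t_j(x)}. \tag{6}$$
For $z\in Z$, every term is nonnegative.

*Choice of the point.* Pass to an open subset of $M$ on which all matrix orders are constant, the maps $t_j$ and $g_j=\operatorname{vec}Y_j^{1/2}$ are analytic, and each $t_j$ has constant rank $k_j$. Note that $k_j\le k$. Shrink this set further. By the rank theorem, each $j$ then has analytic coordinates $(\alpha,\beta)\in\mathbb R^{k_j}\times\mathbb R^{N-k_j}$ in which $t_j$ depends only on $\alpha$.

Let $\rho_{jd}(x)$ be the dimension of the span of the $\beta$-derivatives of $g_j$ of order less than $d$ at $x$. These numbers are bounded, nondecreasing in $d$, and lower semicontinuous in $x$. Choose an order $d_*$ and a point at which the maximum over all $d$ and $x$ is attained. Near that point, $\rho_{jd}$ equals this maximum for all $d\ge d_*$. Finitely many further shrinkings make $\rho_{jd}$ constant for each $d<d_*$ as well.

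Do this for every $j$, and take $x_0$ in the resulting open set. Center all coordinates at $x_0$, and let $L_j=\ker dt_j(x_0)$.

*The summands.* Let $p$ be the limit defined by $f_\epsilon=\pi z_\epsilon$, with $z_\epsilon\in Z$. Fix $j$ and omit it from the notation. The corresponding term $h_\epsilon$ of (6) lies in a fixed finite-dimensional space of analytic functions, and $0\le h_\epsilon\le f_\epsilon$. By Lemma 3.2, $h_\epsilon(\epsilon\alpha,\epsilon\beta)$ converges along a subsequence to a polynomial $p_j$ of bounded degree. Taking a common subsequence gives $p=\sum_jp_j$.

*Their Gram matrices.* Let $V_d(\alpha)$ be the space of vectors $a$ for which $a^Tg(\alpha,\cdot)$ vanishes to order at least $d$ at $\beta=0$. These spaces have constant dimension, so they form a flag of analytic subbundles. Choose an analytic basis $a_i(\alpha)$ adapted to this flag, and put $\tilde g_i=a_i^Tg$.

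If $a_i\in V_{d_*}$, then $\tilde g_i$ vanishes identically, and we discard it. Otherwise let $d_i$ be the largest $d$ with $a_i\in V_d$. Then, locally uniformly,
$$v_{\epsilon,i}(\alpha,\beta):=\epsilon^{-d_i}\tilde g_i(\epsilon\alpha,\epsilon\beta)\longrightarrow v_i(\beta),$$
where the $v_i$ are linearly independent forms. Also $g=C(\alpha)\tilde g$ for an analytic matrix $C$.

By Lemma 3.1(i), we can choose $X_\epsilon(\alpha)\succeq0$ in $\mathcal A_{t(\alpha)}(z_\epsilon)+\mathcal L_{t(\alpha)}$. Since $Y\perp\mathcal L_{t(\alpha)}$, we have $h_\epsilon=X_\epsilon\bullet Y=g^T(I\otimes X_\epsilon)g$. Consequently
$$h_\epsilon(\epsilon\alpha,\epsilon\beta)=v_\epsilon^TG_\epsilon(\alpha)v_\epsilon,\qquad G_\epsilon(\alpha)_{il}=\epsilon^{d_i+d_l}\big[C^T(I\otimes X_\epsilon)C\big]_{il}(\epsilon\alpha), \tag{7}$$
and $G_\epsilon(\alpha)\succeq0$.

Integrate (7) over $\|\beta\|\le1$; if there are no coordinates $\beta$, simply evaluate it. The left side stays bounded, while $\int v_\epsilon v_\epsilon^T$ tends to the positive definite matrix $\int vv^T$. Hence $G_\epsilon(\alpha)$ is bounded, locally uniformly in $\alpha$. For each fixed $\alpha$, a limit point gives $p_j(\alpha,\cdot)=v^TGv$ with $G\succeq0$. Thus $p_j\in\Sigma_a(L_j)$.

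In the static case, $X_\epsilon(\alpha)=\mathcal A_{t(\alpha)}(z_\epsilon)$. The bracketed entries in (7) then lie in a fixed finite-dimensional space of analytic functions. By Lemma 3.2, a subsequence of $G_\epsilon$ converges to a polynomial matrix $G(\alpha)$ of bounded degree, which is positive semidefinite everywhere. Thus $p_j\in\Sigma_s(L_j)$. **Q.E.D.**

For cones that are invariant under translation and scaling, the condition is also sufficient.

**Corollary 3.4.** *Let $K$ be the cone of nonnegative elements in a finite-dimensional space of polynomials on $\mathbb R^N$ that is invariant under translations and dilations. Then $\operatorname{adj}K\le k$ if and only if there are subspaces $L_1,\dots,L_J$ of codimension at most $k$ such that every $p\in K$ has a decomposition (5) of uniformly bounded degree. The same holds for $\operatorname{stat}K$ and $\Sigma_s$.*

**Proof.** Every $p\in K$ is tangent at every point, so necessity follows from Theorem 3.3. Conversely, (5) is a representation of the form (1), with the translates of the $L_j$ as parameters. In the adjustable case, $w$ consists of the $p_j$, and $\lambda$ is a Gram matrix on the given translate. In the static case, $w$ consists of the coefficients of the matrices $G$. **Q.E.D.**

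We now put the theorem into the form used below. An *obstruction* is a nonnegative polynomial $h$ on some $\mathbb R^e$ such that $h(0)>0$ and no nonzero polynomial $g$ satisfies $g^2\le h$.

Fix $x_0\in M$. We say that $h$ is *visible* on subspaces $L_1,\dots,L_J$ of the tangent space if there are tangent polynomials $p_\nu$ and polynomial maps $\varphi_{j\nu}:\mathbb R^e\to L_j$ of degree at most two such that, for every $j$,
$$\varphi_{j\nu}(0)=0\qquad\text{and}\qquad p_\nu\circ\varphi_{j\nu}\to h\ \text{ coefficientwise as }\nu\to\infty.$$

**Proposition 3.5.** *Let $h$ be an obstruction and let $k\ge0$.*

*(i) Suppose that, at every point of $M$, $h$ is visible on every finite family of subspaces of codimension at most $k$. Then $\operatorname{adj}K\ge k+1$ and $\operatorname{stat}K\ge k+2$.*

*(ii) For the bound $\operatorname{stat}K\ge k+2$, it suffices to consider subspaces that contain one prescribed tangent vector $b$ at each point.*

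**Proof.** Suppose that $\operatorname{adj}K\le k$. Take $x_0$ and $L_j$ from Theorem 3.3, and write $p_\nu=\sum_jp_{j\nu}$ as in (5). Each $p_{j\nu}\circ\varphi_{j\nu}$ is a sum of squares of bounded degree, lying between $0$ and $p_\nu\circ\varphi_{j\nu}$. These polynomials form a bounded sequence. Any limit point is a sum of squares that is at most $h$, and so it is zero. Therefore $p_{j\nu}(0)\to0$ for every $j$. This contradicts $p_\nu(0)\to h(0)>0$.

Suppose next that $\operatorname{stat}K\le k+1$. Enlarge each $L_j$ by at most one dimension, so that it contains $b$ and has codimension at most $k$. By (4), the same contradiction results. For the static bound in (i), take $b=0$. **Q.E.D.**

## 4 Robust Quadratic Matrix Inequalities

For a cone of matrix-valued mappings on $D$, we use the functionals $f\mapsto y^Tf(x)y$ on
$$M=M_0\times\{y\in\mathbb R^m\mid y_1=1\},$$
where $M_0\subseteq D$ is a semialgebraic analytic manifold. At a point $(x_0,y_0)$ we use the chart $(u,\eta)$. Here $u(x)$ is an affine map that vanishes at $x_0$ and restricts to a chart on $M_0$, and $\eta(y)=y-y_1y_0$ is regarded as a vector in $\mathbb R^{m-1}$.

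For a subspace $L$ of the tangent space, $L'$ and $L''$ denote its intersections with the $u$-space and the $\eta$-space. Their codimensions in those spaces are at most the codimension of $L$.

Our first obstruction is the nonnegative form of Choi and Lam [8]:
$$\chi(x,y)=\sum_{i=1}^3x_i^2y_i^2-2\sum_{i<j}x_ix_jy_iy_j+x_1^2y_2^2+x_2^2y_3^2+x_3^2y_1^2.$$
The following property is known from [8]; we include the short argument.

**Lemma 4.1.** *The polynomial $h_1(u,\eta)=\chi((1,u),(1,\eta))$ on $\mathbb R^2\times\mathbb R^2$ is an obstruction.*

**Proof.** We have $h_1(0)=1$. If $g^2\le h_1$, then $g$ homogenizes to a bilinear form whose square is at most $\chi$. The zeros $(e_2,e_1)$, $(e_3,e_2)$ and $(e_1,e_3)$ give
$$g=\sum_i a_ix_iy_i+b_1x_1y_2+b_2x_2y_3+b_3x_3y_1.$$
At $x=(\tau,1,0)$ and $y=(1,\tau,0)$ we have $\chi=\tau^4$, so $a_1+a_2=0$. By cyclic symmetry, all $a_i$ vanish. The zeros $x=y\in\{\pm1\}^3$ then force all $b_i$ to vanish. **Q.E.D.**

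**Theorem 4.2.** *Let $D$ be semialgebraic of dimension $d\ge2$, and let $m\ge3$. Then*
$$\operatorname{stat}\mathcal{FC}_+(D,\mathbb R^m)\ge\min(d,m-1),\qquad\operatorname{adj}\mathcal{FC}_+(D,\mathbb R^m)\ge\min(d,m-1)-1.$$
*In particular, for $n,m\ge3$,*
$$\operatorname{stat}\mathcal C_+(\mathbb R^n,\mathbb R^m)=\min(n,m)-1,\qquad\operatorname{adj}\mathcal C_+(\mathbb R^n,\mathbb R^m)=\min(n,m)-2.$$

**Proof.** Take $M_0$ of dimension $d$, and let the $L_j$ have codimension at most $\min(d,m-1)-2$. All $L_j'$ and $L_j''$ have dimension at least two. Generic linear maps $A$ and $B$ into $\mathbb R^2$ are therefore surjective on every $L_j'$ and every $L_j''$, respectively.

The expression
$$\chi\big((1,Au(x)/\epsilon),\,(y_1,B\eta(y)/\epsilon)\big)$$
defines an element of $\mathcal{FC}_+(D,\mathbb R^m)$. Hence $h_1(Au,B\eta)$ is a tangent polynomial. Composing it with right inverses of $A$ and $B$ that take values in $L_j'$ and $L_j''$ gives $h_1$. Now apply Proposition 3.5(i). The equalities follow by taking $D=\mathbb R^{n-1}$ and using Lemma 2.3. **Q.E.D.**

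Unconstrained $2\times2$ QMIs are LMI representable, so an obstruction of order two must use the boundary of $D$. Define
$$\psi(s,w;y)=y_1^2(\xi_2^2+\xi_3^2)-5y_1y_2\,\xi_3^2+y_2^2(\xi_1^2+\xi_3^2),$$
where
$$\xi_1=\tfrac54(1+s)+w,\qquad\xi_2=\tfrac54(1+s)-w,\qquad\xi_3=1-s.$$

**Lemma 4.3.** *We have $\psi\ge0$ whenever $s\ge0$. The polynomial $h_2(\rho,w,\eta)=\psi(\rho^2,w;(1,\eta))$ is an obstruction.*

**Proof.** As a quadratic form in $y$, $\psi$ has nonnegative diagonal entries. Its determinant is
$$(\xi_3^2-\xi_1\xi_2)^2+25s\,\xi_3^2.$$
This proves the first claim. Also $h_2(0)>0$.

Suppose that $g^2\le h_2$. Then $g=g_1+\eta g_2$, where $g_1,g_2$ are polynomials in $(\rho,w)$ with $g_1^2\le\xi_2^2+\xi_3^2$ and $g_2^2\le\xi_1^2+\xi_3^2$. In the polynomial coordinates $(\rho,\xi_2)$, the first inequality shows that $g_1$ is affine in $\xi_2$. Its slope is a bounded polynomial in $\rho$, and hence a constant. Its remaining term is bounded by $|1-\rho^2|$, and hence is a multiple of $\xi_3$. The same reasoning applies to $g_2$. Thus $g$ homogenizes to
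$$y_1(a\xi_2+b\xi_3)+y_2(c\xi_1+d\xi_3).$$

Regard $\psi$ as a form in $(\xi,y)$. By homogeneity and continuity, $g^2\le\psi$ holds for all $y$ and all $\xi$ with $\xi_1+\xi_2\ge\frac52|\xi_3|$. For $\gamma\in\{2,\frac12\}$, take $\xi=(\gamma,1/\gamma,\pm1)$ and $y=(\gamma,1)$. There $\psi=2\gamma^2-5\gamma+2=0$, so
$$a+c\gamma\pm(b\gamma+d)=0.$$
These four equations give $g=0$. **Q.E.D.**

For a nonempty compact semialgebraic set $D$, let $r(D)$ be the dimension of the set of extreme points of $\operatorname{conv}D$.

**Lemma 4.4.** *There are a set $F\subseteq D$ with $\operatorname{conv}\operatorname{cl}F=\operatorname{conv}D$, and a semialgebraic analytic manifold $M_0$ of dimension $r(D)$ that is open in $F$, with the following property. For each $x_0\in M_0$ there are an affine function $\sigma$ and an affine chart $u$, both vanishing at $x_0$, such that*
$$\sigma(x)\ge\|x-x_0\|^2\ \text{ on }D,\qquad\sigma=\|u\|^2+O(\|u\|^3)\ \text{ on }M_0\text{ near }x_0.$$

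**Proof.** Let $F$ be the semialgebraic set of points $x_0\in D$ that maximize the distance over $D$ from some point $c$. For such a point, $\sigma(x)=2(x_0-c)^T(x_0-x)$ satisfies the first inequality. In particular, $x_0$ is extreme.

Take $c=-Rg$ and let $R\to\infty$. This shows that $\operatorname{cl}F$ contains a maximizer over $D$ of each linear function $g^Tx$. Hence $\operatorname{conv}\operatorname{cl}F=\operatorname{conv}D$, and $\operatorname{cl}F$ contains all extreme points. It follows that $\dim F=r(D)$.

Let $M_0$ be a stratum of $F$ of maximal dimension. By the first inequality, the Hessian of $\sigma$ along $M_0$ is positive definite at $x_0$. A linear change of $u$ gives the second relation. **Q.E.D.**

**Theorem 4.5.** *Let $D$ be compact and semialgebraic with $r=r(D)\ge2$, and let $m\ge2$. Then*
$$\operatorname{stat}\mathcal{FC}_+(D,\mathbb R^m)\ge r,\qquad\operatorname{adj}\mathcal{FC}_+(D,\mathbb R^m)\ge\min(r,m)-1.$$

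**Proof.** Use $M_0$, $\sigma$ and $u$ from Lemma 4.4. We claim that $h_2$ is visible on any finite family with $\dim L_j'\ge2$ and $L_j''\ne0$.

Choose linear forms $\alpha$ and $\beta$ that are nonzero on every $L_j'$ and every $L_j''$, respectively. Since $\sigma\ge0$ on $D$, the expression
$$\psi\big(\sigma(x)/\epsilon^2,\ \nu\alpha(u(x))/\epsilon;\ (y_1,\beta(\eta(y))/\epsilon)\big)$$
defines an element of $\mathcal{FC}_+(D,\mathbb R^m)$. Hence
$$p_\nu(u,\eta)=\psi\big(\|u\|^2,\nu\alpha(u);(1,\beta(\eta))\big)$$
is a tangent polynomial.

Choose a unit vector $a_j\in L_j'\cap\ker\alpha$. Choose also $b_j\in L_j'$ and $c_j\in L_j''$ with $\alpha(b_j)=\beta(c_j)=1$. Put
$$\varphi_{j\nu}(\rho,w,\eta)=(\rho a_j+wb_j/\nu,\ \eta c_j).$$
Then $p_\nu\circ\varphi_{j\nu}\to h_2$, which proves the claim.

The claim covers all subspaces of codimension at most $\min(r,m)-2$. It also covers all subspaces of codimension at most $r-2$ that contain a prescribed nonzero vector of the $\eta$-space. The two parts of Proposition 3.5 give the two bounds. **Q.E.D.**

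The ball and the sphere both have $r=n-1$. Together with Lemma 2.3, this gives the following.

**Corollary 4.6.** *For $n\ge3$ and $m\ge2$,*
$$\operatorname{stat}\mathcal{FC}_+(\partial B^n,\mathbb R^m)=n-1,\qquad\operatorname{adj}\mathcal{FC}_+(\partial B^n,\mathbb R^m)=\min(n-2,m-1).$$
*For $B^n$, each number equals the value for the sphere or exceeds it by one. The adjustable number for $B^n$ is $m-1$ when $n>m$.*

In particular, every pair of integers $1\le a<s$ occurs as $(\operatorname{adj}K,\operatorname{stat}K)$: take the sphere with $n=s+1$ and $m=a+1$.

Theorem 4.7 of [14] reduces QMIs without linear terms over a ball to bi-quadratic forms of the same matrix order. Once linear terms are present, no bounded increase of that order is enough.

**Corollary 4.7.** *For $n\ge3$, the cone $\mathcal{FC}_+(B^n,\mathbb R^2)$ is not a linear image of a linear section of any finite product of cones $\mathcal C_+(\mathbb R^N,\mathbb R^q)$ with $q\le n-1$ and $N$ arbitrary. In particular, it has no LMI representation.*

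**Proof.** Such a description would be a static representation with $n-2$ parameters. **Q.E.D.**

Our argument uses only the boundary of the ball. It does not treat the disk, $n=2$, and it does not decide between the static values $n-1$ and $n$.

## 5 Applications in Robust Semidefinite and Quadratic Programming

The standard model of robust semidefinite programming [3] has affine uncertainty. Its feasible data form the cone
$$\mathcal R(D,m)=\Big\{(A_0,\dots,A_n)\in(\mathcal S^m)^{n+1}\ \Big|\ A_0+\sum_ix_iA_i\succeq0\text{ for all }x\in D\Big\}.$$
For compact $D$, it is enough to impose the inequality at the extreme points. The next theorem shows that, for $r(D)\ge2$ and large $m$, no static reformulation uses fewer parameters.

**Theorem 5.1.** *Let $D$ be compact and semialgebraic with $r=r(D)\ge2$, and let $m\ge4r+1$. Then $\operatorname{stat}\mathcal R(D,m)=r$ and $\operatorname{adj}\mathcal R(D,m)\ge r-1$.*

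**Proof.** Use Lemma 4.4 and the notation of Section 4. By Proposition 3.5(i), it suffices to show that $h_1$ is visible on any finite family of subspaces of codimension at most $r-2$.

For such a family, $\dim L_j'\ge2$ and $\dim L_j''\ge3r+2$. Choose $A:\mathbb R^r\to\mathbb R^2$ surjective on every $L_j'$, and $B:\mathbb R^{m-1}\to\mathbb R^{3r+2}$ surjective on every $L_j''$. There is a quadratic form $G$ in $Y=(Y_0,\dots,Y_r)\in(\mathbb R^3)^{r+1}$ with
$$G(Y_0,u_1Y_0,\dots,u_rY_0)=\chi((1,Au),Y_0).$$
Consider
$$P(\omega,u,s;Y)=\omega G(Y)+\frac{\omega+s}{\nu}\|Y\|^2+\mu\Big(\omega\sum_{i=1}^r\|Y_i\|^2-2\sum_{i=1}^ru_iY_i^TY_0+s\|Y_0\|^2\Big),$$
which is linear in $(\omega,u,s)$. Let $C$ be the cone given by $\omega,s\ge0$ and $\omega s=\|u\|^2$.

At points of $C$ with $\omega=1$, the last bracket equals $\sum_i\|Y_i-u_iY_0\|^2$. It is therefore nonnegative on all of $C$. Where it vanishes, either $\omega=0$ or $G(Y)\ge0$. At such points the first two terms have a positive sum, provided that $(\omega,u,s)$ and $Y$ are nonzero. By compactness we can choose $\mu=\mu(\nu)$ so that $P$ is positive definite in $Y$ on $C\setminus\{0\}$. It is then positive definite on a conic neighborhood of that set.

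For small $\epsilon$, this neighborhood contains
$$\big(1,\ u(x)/\epsilon,\ \sigma(x)/\epsilon^2\big)\quad\text{for all }x\in F. \tag{8}$$
To see this, take sequences $\epsilon\to0$ and $x\in F$. If $x\to x_0$, then eventually $x\in M_0$ and $\sigma(x)=(1+o(1))\|u(x)\|^2$. If $x$ stays away from $x_0$, then the direction of (8) tends to $(0,0,1)$. In both cases every limiting direction lies in $C$.

Substitute (8) and $Y=(y_1,B\eta(y)/\epsilon)$ into $P$. The result is an affine matrix function that is positive semidefinite on $F$, and hence on $D$. Thus $p_\nu=P(1,u,\|u\|^2;(1,B\eta))$ is a tangent polynomial.

Given $(\bar u,\bar\eta)\in\mathbb R^2\times\mathbb R^2$, use a linear right inverse of $A$ to choose $u\in L_j'$ with $Au=\bar u$. Put $Y_0=(1,\bar\eta)$. Use a linear right inverse of $B$ to choose $\eta\in L_j''$ with
$$(1,B\eta)=(Y_0,u_1Y_0,\dots,u_rY_0).$$
This defines a map $\varphi_j$ into $L_j$ of degree at most two, with $\varphi_j(0)=0$. The term with $\mu$ vanishes along it, so $p_\nu\circ\varphi_j=h_1+O(1/\nu)$. **Q.E.D.**

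The robust linear programs of [14] have two independent perturbations, a data error and an implementation error, each confined to a ball. Their constraints are bi-affine in the two errors. All such constraints over $B^n\times B^n$ are LMI representable, by a theorem of Hildebrand [13]. For general quadratic constraints, however, we show that essentially only one of the two balls can be eliminated.

Define the quadratic form
$$\Theta(\omega,s,v_1,v_2,z)=(s+v_1+v_2-\omega)^2+(v_1-z)^2+(v_2-z)^2-z^2.$$

**Lemma 5.2.** *The polynomial $h_3(\rho,v_1,v_2)=\Theta(1,\rho^2,v_1,v_2,v_1v_2)$ is an obstruction.*

**Proof.** The last three terms sum to
$$v_1^2(1-v_2)^2+v_2^2(1-v_1)^2-v_1^2v_2^2,$$
which is nonnegative if $v_1\le\frac12$ or $v_2\le\frac12$. Otherwise $v_1+v_2>1$, and
$$h_3\ge h_3(0,v_1,v_2)=(1-v_1)^2(1-v_2)^2+(v_1-v_2)^2.$$
Thus $h_3\ge0$. Also $h_3(0)=1$.

Suppose that $g^2\le h_3$. The Newton polytope of $g^2$ then lies in that of $h_3$ [17]. So $g$ is a combination of $1,\rho,\rho^2,v_1,v_2$ and $z=v_1v_2$. Since $h_3(\pm1,0,0)=0$, we can write
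$$g=c(\rho^2+v_1+v_2-1)+a_1(v_1-z)+a_2(v_2-z)+bz.$$
The identity $h_3(0,1+\tau,1+\tau)=\tau^4$ gives $c+b=0$ and $a_1+a_2=0$. The identity $h_3(\rho,1,-\rho^2)=1+2\rho^2$ gives $a_1=b$ as $\rho\to\infty$. By symmetry, $a_2=b$. Hence $g=0$. **Q.E.D.**

**Theorem 5.3.** *Let $n\ge3$ and $K=\mathcal{FC}_+(B^n\times B^n)$. Then*
$$n-2\le\operatorname{adj}K\le n,\qquad\operatorname{stat}K\ge n-1.$$
*The lower bounds also hold when $B^n\times B^n$ is replaced by the intersection of the ellipsoids $2\|x'\|^2+\|x''\|^2\le3$ and $\|x'\|^2+2\|x''\|^2\le3$ in $\mathbb R^n\times\mathbb R^n$.*

**Proof.** The upper bound is in Lemma 2.3. For the lower bounds, take $M=\partial B^n\times\partial B^n$ and put $N=n-1$. On either domain, $2-\|x'\|^2-\|x''\|^2$ is nonnegative and vanishes exactly on $M$. Adding a large multiple of it turns any quadratic that is positive on $M$ into an element of $K$, without changing its values on $M$.

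*Tangent polynomials.* At $(x_0',x_0'')\in M$, let $u=(u',u'')\in\mathbb R^N\times\mathbb R^N$ be orthonormal tangential coordinates. Put $s'=2(1-(x_0')^Tx')$, and define $s''$ likewise. On $M$, the vector $(1,u/\epsilon,s'/\epsilon^2,s''/\epsilon^2)$ lies in the cone $C_\epsilon$ of all $(\omega,u,s',s'')$ with
$$\omega s'=\|u'\|^2+\tfrac14\epsilon^2s'^2,\qquad\omega s''=\|u''\|^2+\tfrac14\epsilon^2s''^2.$$
By compactness, a quadratic form $P$ that is positive on $C_0\setminus\{0\}$ is positive on $C_\epsilon\setminus\{0\}$ for small $\epsilon$. For every such $P$, the polynomial $P(1,u,\|u'\|^2,\|u''\|^2)$ is therefore tangent to $K$.

*An isotropic subspace.* Let $L_j$ be the kernel of a matrix $(A_j\ B_j)$ of full row rank $k_j\le N-2$. The form $q(u)=\|u'\|^2-\|u''\|^2$ vanishes on the graph of every orthogonal matrix $Q$. This graph and $L_j$ span $\mathbb R^{2N}$ unless $A_j^Tc=-Q^TB_j^Tc$ for some unit vector $c\in\mathbb R^{k_j}$. For fixed $c$, the set of such $Q$ is empty or has codimension $N-1$. Since $k_j-1<N-1$, a generic $Q$ works for all $j$.

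Let $U$ be a generic hyperplane in the graph of such a $Q$. Then $\dim U=N-1$, and for every $j$,
$$U+L_j=\mathbb R^{2N},\qquad U\cap L_j\ne0.$$
Let $W\supset U$ be the $q$-orthogonal complement of $U$. The form induced by $q$ on $W/U$ has signature $(1,1)$. So there are linear forms $\alpha_1,\alpha_2$ on $\mathbb R^{2N}$ that vanish on $U$, give coordinates on $W/U$, and satisfy $q=\alpha_1\alpha_2$ on $W$.

Choose a unit vector $a_j\in U\cap L_j$. Since $W=U+(L_j\cap W)$, we can also choose $b_j,c_j\in L_j\cap W$ dual to $\alpha_1,\alpha_2$.

*Visibility.* Put
$$P_\nu=\Theta\big(\omega,\ s'+s'',\ \nu\alpha_1(u),\ \nu\alpha_2(u),\ \nu^2(s'-s'')\big)+\tfrac1\nu\|(\omega,u,s',s'')\|^2+\mu\operatorname{dist}(u,W)^2.$$
The first term is nonnegative at the points of $C_0$ with $u\in W$. For $\omega\ne0$, this follows from Lemma 5.2 by homogeneity. For $\omega=0$ we have $u=0$, and $\Theta(0,s,0,0,z)=s^2+z^2$. By compactness, $P_\nu$ is positive on $C_0\setminus\{0\}$ for a large $\mu=\mu(\nu)$.

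Let $p_\nu$ be the resulting tangent polynomial, and put
$$\varphi_{j\nu}(\rho,v_1,v_2)=\rho a_j+(v_1b_j+v_2c_j)/\nu\ \in L_j\cap W.$$
Along this map the distance term vanishes, $\nu\alpha_i=v_i$, $\nu^2q=v_1v_2$, and $\|u\|^2\to\rho^2$. Hence $p_\nu\circ\varphi_{j\nu}\to h_3$. Proposition 3.5(i), with $k=n-3$, completes the proof. **Q.E.D.**

Membership in these cones is decidable in polynomial time. Indeed, Grigoriev and Pasechnik [12, Theorem 1.2] decide in polynomial time whether $p(q_1,\dots,q_l)$ has a real zero, for integer quadratics $q_i$ and an integer polynomial $p$, when $l$ and $\deg p$ are fixed. Three squared slack variables put the existence of a feasible point with $f<0$ into this form, with $l=4$. Thus the cones of Theorem 5.3 form a polynomial-time family that no bounded number of uncertain parameters can represent, even with adjustable variables.

## References

[1] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM Journal on Applied Algebra and Geometry 3, pp. 128–151, 2019.

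[2] A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski, *Adjustable robust solutions of uncertain linear programs*, Mathematical Programming 99, pp. 351–376, 2004.

[3] A. Ben-Tal and A. Nemirovski, *Robust convex optimization*, Mathematics of Operations Research 23, pp. 769–805, 1998.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer-Verlag, 1998.

[5] M. Bodirsky, M. Kummer and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312.

[6] J.M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, Journal of Mathematical Analysis and Applications 83, pp. 495–530, 1981.

[7] J. Briët, D. Dadush and S. Pokutta, *On the existence of 0/1 polytopes with high semidefinite extension complexity*, Mathematical Programming 153, pp. 179–199, 2015.

[8] M.-D. Choi and T.-Y. Lam, *Extremal positive semidefinite forms*, Mathematische Annalen 231, pp. 1–18, 1977.

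[9] M.-D. Choi, T.-Y. Lam and B. Reznick, *Real zeros of positive semidefinite forms I*, Mathematische Zeitschrift 171, pp. 1–26, 1980.

[10] H. Fawzi, *The set of separable states has no finite semidefinite representation except in dimension 3×2*, Communications in Mathematical Physics 386, pp. 1319–1335, 2021.

[11] J. Gouveia, P.A. Parrilo and R.R. Thomas, *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research 38, pp. 248–264, 2013.

[12] D. Grigoriev and D.V. Pasechnik, *Polynomial-time computing over quadratic maps I: sampling in real algebraic sets*, Computational Complexity 14, pp. 20–52, 2005.

[13] R. Hildebrand, *An LMI description for the cone of Lorentz-positive maps II*, Linear and Multilinear Algebra 59, pp. 719–731, 2011.

[14] Z.-Q. Luo, J.F. Sturm and S. Zhang, *Multivariate nonnegative quadratic mappings*, CentER Discussion Paper 2003-07, Tilburg University, 2003.

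[15] M. Nishijima, *Copositive and completely positive cones over symmetric cones of rank at least 5*, arXiv:2602.23725, 2026.

[16] OpenAI, *Hyperbolicity cones without semidefinite lifts*, preprint, github.com/openai/math, 2026.

[17] B. Reznick, *Extremal PSD forms with few terms*, Duke Mathematical Journal 45, pp. 363–374, 1978.

[18] C. Scheiderer, *Spectrahedral shadows*, SIAM Journal on Applied Algebra and Geometry 2, pp. 26–44, 2018.

[19] J.F. Sturm and S. Zhang, *On cones of nonnegative quadratic functions*, Mathematics of Operations Research 28, pp. 246–267, 2003.

[20] J. Zhen, D. den Hertog and M. Sim, *Adjustable robust optimization via Fourier–Motzkin elimination*, Operations Research 66, pp. 1086–1100, 2018.
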